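\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}

\newcommand{\G}{\mathscr G}
\newcommand{\M}{\mathscr M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The iterated logarithm threshold in metric semigroups]{The iterated logarithm threshold for\\ Brownian motions in metric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
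We study continuous processes with stationary independent increments in a separable semigroup with a two-sided invariant metric. Suppose such a process obeys the upper bound in Khinchin's law of the iterated logarithm at time zero, with constant $\kappa<\infty$. We show that it is then generated by countably many independent real Brownian motions, and that its law at time $t$ satisfies the Gaussian isoperimetric inequality with variance $\kappa^2t$. No larger order of growth suffices. For a positive nondecreasing function $\omega$, an almost sure bound $O(\omega(t))$ forces generation by real Brownian motions, in all such semigroups, if and only if $\int_0^1e^{-c\omega(t)^2/t}\,dt/t$ diverges for some $c>0$. Otherwise some complete separable metric group carries a process whose increments over time $t$ are all bounded by $\omega(t)$, and whose noise is black. The same integral determines which bounds force the process to be deterministic.
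\end{abstract}
\maketitle

\section{Introduction and main results}

Khare and Rajaratnam \cite{KR1,KR2} showed that the basic maximal inequalities for sums of independent random variables need only an associative operation and an invariant metric. In Banach spaces there is also a structure theory: a continuous process with independent increments is Gaussian. In this paper we determine, for stationary increments, which bounds on the size of a process preserve this structure in the following generality.

\begin{definition}
A \textit{metric semigroup} is a semigroup $\G$ with a metric $d$ such that $d(ca,cb)=d(a,b)=d(ac,bc)$ for all $a,b,c\in\G$. Metric monoids and groups are defined in the same way.
\end{definition}

One can adjoin an identity \cite[Proposition 2.4]{KR2} and pass to the completion. We therefore take $\G$ to be a complete separable metric monoid, and write $|g|:=d(1,g)$. The next notions are taken from Tsirelson \cite{Ts1,Ts2}.

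\begin{definition}
A \textit{Brownian motion} in $\G$ is a family $(X_{s,t})_{-\infty<s\le t<\infty}$ of $\G$-valued random variables, continuous in $(s,t)$, such that $X_{t,t}=1$ and $X_{r,s}X_{s,t}=X_{r,t}$, the variables attached to non-overlapping intervals are independent, and the law $\nu_{t-s}$ of $X_{s,t}$ depends only on $t-s$. Let $\F_{s,t}$ be the completed $\sigma$-field generated by the $X_{s',t'}$ with $s\le s'\le t'\le t$. A standard real Brownian motion $W$ is \textit{adapted} to $X$ if $W_t-W_s$ is $\F_{s,t}$-measurable for all $s<t$. We call $X$
\begin{enumerate}
\item \textit{linearizable} if there is an at most countable family of independent adapted real Brownian motions whose increments in $[s,t]$ generate $\F_{s,t}$, for all $s<t$;
\item \textit{black} if it is not deterministic, but no standard real Brownian motion is adapted to it.
\end{enumerate}
\end{definition}

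Write $X_t:=X_{0,t}$, $U_t:=\max_{0\le s\le t}|X_s|$, and $\lambda(t):=\sqrt{2t\log\log(1/t)}$. We measure $X$ by three numbers in $[0,\infty]$:
\begin{equation}\label{Econst}
\kappa:=\limsup_{t\downarrow0}\frac{|X_t|}{\lambda(t)},\qquad
\mu:=\limsup_{t\downarrow0}\frac{\E|X_t|}{\lambda(t)},\qquad
\sigma^2:=\sup_{t>0}\ \sup_f\frac{\Var f(X_t)}{t}.
\end{equation}
Here $f$ runs over the bounded $1$-Lipschitz functions $\G\to\R$, and $\kappa$ is almost surely constant by the zero--one law.

\subsection{Motivations}

Linearizability is what remains of the statement ``$X$ is driven by Gaussian noise'' when there is no tangent space. It holds in Lie groups, by work of Yosida and Hunt \cite{Yo,Hu}, and in diffeomorphism groups of compact manifolds, by work of Baxendale \cite{Ba}. Tsirelson \cite{Ts1} proved it for abelian Polish groups and for the unitary group of a separable Hilbert space. He conjectured that it fails in some Polish group \cite[Conjecture 1.11]{Ts1}. The first black noise was constructed by Tsirelson and Vershik \cite{TV}. Later examples include coalescing flows \cite{Ts2} and the directed landscape \cite{HP}.

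Each of these positive results uses smoothness, commutativity or a Hilbert space. A metric semigroup offers only the size of the increments, so it is natural to ask whether size alone decides the matter. One sufficient condition is the moment bound $\E|X_t|^2=O(t)$. It gives $\sigma<\infty$ at once, and then Tsirelson's spectral theory applies. We show that the exact pathwise condition lies at the larger scale of the law of the iterated logarithm.

A second motivation comes from tail estimates. The Hoffmann-J{\o}rgensen inequality of \cite{KR1}, which leads to the moment bounds of \cite{KR2}, yields tails of Poisson type. For continuous processes one would like Gaussian tails, with the right variance. The same condition turns out to provide them.

\subsection{Organization and results}

Our \textbf{first} result is proved in Section~\ref{Slil}. Let $\mathsf N$ denote the standard normal distribution function.

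\begin{utheorem}\label{TA}
Let $X$ be a Brownian motion in a separable metric semigroup. Then
\begin{equation}\label{Elil}
\max(\sigma,\mu)\le\kappa\le\sigma+\mu.
\end{equation}
If $\sigma=0$ then $X$ is deterministic. If $0<\sigma<\infty$, as is the case whenever $\kappa<\infty$ and $X$ is not deterministic, then the following hold.
\begin{enumerate}
\item $X$ is linearizable, say by the family $W=(W^j)_j$.
\item Write $X_t=\Theta_t(W)$. For every path $h$ with $\dot h\in L^2([0,t];\ell_2)$, almost surely
\[
d(\Theta_t(W+h),\Theta_t(W))\le\sigma\int_0^t\|\dot h(s)\|_{\ell_2}\,ds.
\]
\item For all $t,r>0$ and all Borel sets $A\subset\G$,
\[
\nu_t\{g:d(g,A)\le r\}\ge\mathsf N\Big(\mathsf N^{-1}(\nu_t(A))+\frac{r}{\sigma\sqrt t}\Big).
\]
\end{enumerate}
\end{utheorem}

The main point is the inequality $\sigma\le\kappa$. It converts an asymptotic bound on the single function $|X_t|$ into a variance bound for all Lipschitz functions at all times. For real Brownian motion, \eqref{Elil} is an equality and the constants in (2) and (3) are attained. Bounds of the shape \eqref{Elil} are known for sums in Banach spaces, with $\sigma$ defined by linear functionals; see \cite[Chapter 8]{LT} and \cite{EL}. Part (3) is classical for Gaussian measures \cite{LT} and for heat kernels under nonnegative curvature \cite{BL}.

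The \textbf{second} result decides, for every rate, whether it can replace $\lambda$ as a hypothesis for linearizability.

\begin{utheorem}\label{TB}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and put
\[
\mathcal I(c):=\int_0^1\exp\Big(-\frac{c\,\omega(t)^2}{t}\Big)\frac{dt}{t},\qquad c>0.
\]
\begin{enumerate}
\item The following are equivalent.
\begin{enumerate}
\item Some separable metric semigroup carries a non-deterministic Brownian motion with $|X_t|=O(\omega(t))$ almost surely as $t\downarrow0$.
\item Some complete separable metric group carries a non-deterministic Brownian motion with $|X_{s,t}|\le\omega(t-s)$ for all $s<t$, on every sample path.
\item $\mathcal I(c)<\infty$ for some $c>0$.
\end{enumerate}
\item The following are equivalent.
\begin{enumerate}
\item Some separable metric semigroup carries a non-linearizable Brownian motion with $|X_t|=O(\omega(t))$ almost surely as $t\downarrow0$.
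\item Some complete separable metric group carries a black Brownian motion with $|X_{s,t}|\le\omega(t-s)$ for all $s<t$, on every sample path.
\item $\mathcal I(c)<\infty$ for every $c>0$.
\end{enumerate}
\end{enumerate}
\end{utheorem}

Thus Khinchin's function separates three regimes. If $\omega=o(\lambda)$, only deterministic motions occur. If $\omega$ is comparable to $\lambda$, every motion is linearizable, and some random motions have $\omega$ as a uniform modulus of continuity. In a Banach space this is ruled out by L\'evy's modulus $\sqrt{2t\log(1/t)}$. If $\omega/\lambda\to\infty$, however slowly, there are black motions. As a by-product, the groups in (2)(b) are of the kind conjectured in \cite{Ts1}. They are constructed for the purpose, and are non-abelian by \cite[Theorem 1.8]{Ts1}. We do not treat processes with jumps, or metrics invariant on one side only.

Theorem~\ref{TB} is proved in Section~\ref{Smod}. The idea of alternating moving averages with nonlinear maps on infinitely many scales is due to Tsirelson and Vershik \cite{TV}. To reach the exact threshold we truncate at every dyadic scale, and we pass to a group with no loss in the modulus. The latter step is the subject of Section~\ref{Sgroup}.

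\section{The law of the iterated logarithm in metric semigroups}\label{Slil}

In this section we prove Theorem~\ref{TA}. Continuity has two standard consequences. First, if $\tau$ is a stopping time of the usual augmentation of $(\F_{0,t})$, then on $\{\tau<\infty\}$ the process $(X_{\tau,\tau+h})_{h\ge0}$ is a copy of $(X_h)$ independent of the past. Second, $\limsup_{t\downarrow0}|X_t|/\omega(t)$ is almost surely constant for any positive $\omega$ that is nondecreasing near $0$, being a tail variable of the independent $\sigma$-fields $\F_{2^{-k-1},2^{-k}}$.

We begin with continuous-time forms of the Hoffmann-J{\o}rgensen and Ottaviani inequalities.

\begin{lemma}\label{Lhj}
If $a>0$ and $\PP(U_t>a)\le1/2$, then $\PP(U_t>ka)\le2^{-k}$ for all integers $k\ge0$, and so $\E U_t\le2a$. In particular $U_t$ has all moments, and $\E U_t\to0$ as $t\downarrow0$. Moreover $\E U_t\le16\sup_{s\le t}\E|X_s|$.
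\end{lemma}

\begin{proof}
Stopping when $|X_s|$ first exceeds $a$ gives $\PP(U_t>a+b)\le\PP(U_t>a)\PP(U_t>b)$, and the first assertions follow. For partial products $S_k$ of independent variables, \cite[Proposition 2.7]{KR2} gives
\[
\PP\big(\max_{k\le n}|S_k|\ge2a\big)\,\min_{k\le n}\PP(d(S_k,S_n)\le a)\le\PP(|S_n|\ge a).
\]
Apply this on fine partitions of $[0,t]$, with any $a>4\sup_{s\le t}\E|X_s|$. Then $\PP(U_t>2a)\le1/3$, whence $\E U_t\le4a$.
\end{proof}

\subsection{From upper functions to variances}

The following comparison with a standard real Brownian motion $B$ is the key step.

\begin{prop}\label{Pvar}
Let $\omega$ be positive and nondecreasing near $0$. Suppose that, almost surely,
\[
\limsup_{t\downarrow0}\frac{|X_t|}{\omega(t)}\le1\qquad\text{and}\qquad\limsup_{t\downarrow0}\frac{|B_t|}{\omega(t)}\ge\alpha>0.
\]
Then $\sigma\le3/\alpha$. If $\omega=\kappa'\lambda$ for a constant $\kappa'>0$, then $\sigma\le\kappa'$.
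\end{prop}

\begin{proof}
Fix $T>0$ and a bounded $1$-Lipschitz function $f$. Consider the martingale
\[
M_s:=\E[f(X_T)\mid\F_{0,s}]=\int f(X_sy)\,\nu_{T-s}(dy),\qquad0\le s\le T,
\]
held constant after time $T$. For $s+h\le T$ put $c_{s,h}:=M_s-\int f(X_sy)\,\nu_{T-s-h}(dy)$, a function of $s$, $h$ and $X_s$. Since $d(xzy,xy)=|z|$,
\begin{equation}\label{Eincr}
|M_{s+h}-M_s+c_{s,h}|\le|X_{s,s+h}|,\qquad|c_{s,h}|\le\E|X_h|.
\end{equation}
In particular $M$ is continuous. As $\omega$ is nondecreasing, $\limsup U_h/\omega(h)\le1$, so Lemma~\ref{Lhj} gives $\E|X_h|\le(2+o(1))\omega(h)$.

A priori the measure $d\langle M\rangle$ could be carried by exceptional times, at which the assumed bound fails. We therefore use the clock of $M$. Put $\tau_u:=\inf\{s:\langle M\rangle_s>u\}$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V, \S1]{RY}, on an enlarged space $M_s-M_0=B_{\langle M\rangle_s}$. Here $B$ is a Brownian motion for a filtration $(\mathcal G_u)$ such that $\mathcal G_u$ contains the past of $X$ at time $\tau_u$.

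Let $E_u:=\{u<\langle M\rangle_T\}=\{\tau_u<T\}\in\mathcal G_u$. The map $u\mapsto\tau_u$ is monotone. By Fubini's theorem, for almost every $u$ it has a finite derivative $\theta$ at $u$, almost surely on $E_u$. Fix such a $u$, work on $E_u$, and put $\tilde B_v:=B_{u+v}-B_u$. Since $\tau_u$ is a stopping time,
\begin{equation}\label{Estop}
\limsup_{h\downarrow0}|X_{\tau_u,\tau_u+h}|/\omega(h)\le1\quad\text{almost surely}.
\end{equation}
For rational $\theta'>\theta$ we have $\tau_{u+v}-\tau_u\le\theta'v$ when $v$ is small. By \eqref{Eincr} and \eqref{Estop},
\[
|\tilde B_v|=|M_{\tau_{u+v}}-M_{\tau_u}|\le(3+o(1))\,\omega(\theta'v).
\]
On the other hand, Brownian scaling gives $\limsup_{v\downarrow0}|\tilde B_v|/\omega(\theta'v)\ge\alpha/\sqrt{\theta'}$. Hence $\theta\ge\alpha^2/9$, and almost surely
\begin{equation}\label{Eclock}
T\ge\int_0^{\langle M\rangle_T}\frac{d\tau_u}{du}\,du\ge\frac{\alpha^2}{9}\langle M\rangle_T.
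\end{equation}
Since $\Var f(X_T)=\E\langle M\rangle_T$, this proves $\sigma\le3/\alpha$.

Now let $\omega=\kappa'\lambda$. We already know that $\theta>0$, so $\langle M\rangle_{\tau_u+h}-u\sim h/\theta$ as $h\downarrow0$. The usual Borel--Cantelli argument along geometric sequences shows that, almost surely,
\[
\lim_{\epsilon\downarrow0}\ \limsup_{v\downarrow0}\ \sup_{|v'-v|\le\epsilon v}|\tilde B_{v'}-\tilde B_v|/\lambda(v)=0.
\]
Thus $M_{\tau_u+h}-M_{\tau_u}=\tilde B_{h/\theta}+o(\lambda(h))$, and \eqref{Eincr} and \eqref{Estop} give
\[
\limsup_{h\downarrow0}|\tilde B_{h/\theta}+c_{\tau_u,h}|/\lambda(h)\le\kappa'\quad\text{almost surely on }E_u.
\]
The variables $c_{\tau_u,h}$ are $\mathcal G_u$-measurable. So is $\theta$, being a left derivative. Since $\tilde B$ is symmetric and independent of $\mathcal G_u$, the same bound holds with $-\tilde B$ in place of $\tilde B$. Subtracting, and applying Khinchin's law to $\tilde B$, we get $\theta^{-1/2}\le\kappa'$. Now \eqref{Eclock} improves to $\langle M\rangle_T\le(\kappa')^2T$.
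\end{proof}

\subsection{Linearization and Gaussian tail estimates}

We use the following result of Tsirelson; see \cite[\S1, Lemma 2.9 and the paragraph preceding it]{Ts1}.

\begin{prop}[\cite{Ts1}]\label{Pts}
Suppose all bounded martingales of $(\F_{0,t})_{t\ge0}$ have continuous versions. Then there is an at most countable family $W$ of independent adapted standard real Brownian motions with the following property. Every centered random variable that belongs to $L^2(\F_{-\infty,t})+L^2(\F_{t,\infty})$ for all rational $t$ is $\sigma(W)$-measurable.
\end{prop}

For an interval $I$, let $\F_I$ and $\F_{I^c}$ be generated by the increments inside and outside $I$. The proof of part (1) below is Tsirelson's argument with finite spectral sets, written in terms of partitions.

\begin{proof}[Proof of Theorem~\ref{TA}]
If $\sigma=0$, every $\nu_t$ is a point mass. Suppose $0<\sigma<\infty$.

\textit{Part (1).} Fix an integer $T\ge1$ and rationals $0=t_0<\dots<t_p=T$. Let $\Phi=f(X_{t_0,t_1},\dots,X_{t_{p-1},t_p})$, with $f$ bounded and $1$-Lipschitz in each variable. Such variables span a dense subspace of $L^2(\F_{0,T})$. Their martingales are continuous, as in \eqref{Eincr}. By Doob's inequality, Proposition~\ref{Pts} applies and provides a family $W$.

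If $I$ lies in some $[t_{q-1},t_q]$, then given $\F_{I^c}$ the variable $\Phi$ is a $1$-Lipschitz function of the increment over $I$. Hence
\begin{equation}\label{Econd}
\Var(\Phi\mid\F_{I^c})\le\sigma^2|I|.
\end{equation}
Let $\mathcal P_n$ be the partition of $[0,T]$ into intervals of length $1/n!$, and put
\[
\mathcal N_n:=\sum_{I\in\mathcal P_n}\big(\mathrm{Id}-\E[\,\cdot\mid\F_{I^c}]\big)\quad\text{on }L^2(\F_{0,T}).
\]
These operators commute, have integer spectrum, and increase with $n$. By \eqref{Econd}, $\sup_n\langle\mathcal N_n\Phi,\Phi\rangle\le\sigma^2T$. By the spectral theorem, $\Phi$ lies in the closed span of the spaces
\[
\mathcal H_{m,n_0}:=\{\psi:\mathcal N_n\psi=m\psi\text{ for all }n\ge n_0\}.
\]
Decompose $L^2(\F_{0,T})=\bigoplus_{S\subset\mathcal P_{n_0}}\bigotimes_{I\in S}L^2_0(\F_I)$, where $L^2_0$ denotes centered variables. On the summand indexed by $S$, the operator $\mathcal N_n$ is a sum of $|S|$ operators. Each acts on one factor and is at least the identity, with equality for $n=n_0$. Consequently
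\[
\mathcal H_{m,n_0}=\bigoplus_{|S|=m}\bigotimes_{I\in S}\{Z\in L^2_0(\F_I):\mathcal N_nZ=Z\text{ for all }n\ge n_0\}.
\]
Each $Z$ on the right splits additively at every rational time, so it is $\sigma(W)$-measurable. Hence so is $\Phi$. The same argument applies on $[-T,T]$, so $W$ generates $\F_{-\infty,\infty}$. The increments of $W$ outside $[s,t]$ are independent of $\F_{s,t}$, and therefore those inside generate it.

\textit{Part (2).} We use standard facts about the Malliavin derivative $D$ \cite[Chapter 5]{Bo}. Let $\Phi=f(X_t)$ with $f$ bounded and $1$-Lipschitz, and let $I$ run over a dyadic partition of $[0,t]$. By the Wiener chaos expansion, $\sum_I\E\Var(\Phi\mid\F_{I^c})$ increases to $\E\|D\Phi\|^2$ as the partition is refined. So \eqref{Econd} places $\Phi$ in the domain of $D$. Integration by parts and Bessel's inequality give
\[
\Big\|\E\Big[\int_ID_s\Phi\,ds\,\Big|\,\F_{I^c}\Big]\Big\|_{\ell_2}^2=\sum_j\E[\Phi\,W^j(I)\mid\F_{I^c}]^2\le\sigma^2|I|^2,
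\]
where $W^j(I)$ is the increment over $I$. The projections $v\mapsto\sum_I\mathbf 1_I|I|^{-1}\E[\int_Iv_s\,ds\mid\F_{I^c}]$ converge strongly to the identity on $L^2(ds\otimes\PP;\ell_2)$, as one checks on continuous functions of time multiplied by smooth cylindrical variables. Hence $\|D_s\Phi\|_{\ell_2}\le\sigma$ almost everywhere, and so $|\Phi(W+h)-\Phi(W)|\le\sigma\int_0^t\|\dot h\|_{\ell_2}$ almost surely. To obtain (2), take $f=\min(d(\cdot,g),p)$ with $p\in\mathbb N$ and $g$ in a countable dense set.

\textit{Part (3).} Let $Z$ be $U_t$ or a $1$-Lipschitz function of $X_t$. By (2), $Z$ is $\sigma\sqrt t$-Lipschitz in Cameron--Martin directions. Its conditional expectations given finitely many orthonormal Gaussian coordinates are therefore $\sigma\sqrt t$-Lipschitz functions of these coordinates. By Gaussian isoperimetry \cite[\S1.1]{LT}, each of them has the law of a nondecreasing $\sigma\sqrt t$-Lipschitz function of one standard normal variable. This property passes to the limit $Z$. Taking $Z=d(X_t,A)$ proves (3). We also obtain
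\begin{equation}\label{Etail}
\PP(Z\ge\E Z+x)\le e^{-x^2/(2\sigma^2t)},\qquad x>0.
\end{equation}

\textit{The bounds \eqref{Elil}.} Suppose $\kappa<\infty$. Proposition~\ref{Pvar}, applied with every $\kappa'>\kappa$, gives $\sigma\le\kappa$. The median of $|X_t|$ is at most $(\kappa+o(1))\lambda(t)$, and its variance is at most $\sigma^2t$. Hence $\mu\le\kappa$.

For the upper bound we may assume $0<\sigma<\infty$ and $\mu<\infty$, the deterministic case being trivial. Fix $q\in(0,1)$. For $t\in[q^{n+1},q^n]$ we have $|X_t|\le|X_{q^{n+1}}|+U^{(n)}$, where $U^{(n)}$ does not depend on $t$ and has the law of $U_{(1-q)q^n}$. Apply \eqref{Etail} and the Borel--Cantelli lemma to both terms, and bound $\E U^{(n)}$ by Lemma~\ref{Lhj}. This gives
\[
\kappa\le\sigma+\mu+\sqrt{(1-q)/q}\,(\sigma+16\mu).
\]
Let $q\uparrow1$.
\end{proof}

\section{From monoids of words to metric groups}\label{Sgroup}

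The examples in Theorem~\ref{TB} are first built in a monoid of paths. In this section we show how to move them into a group.

Let $\M=\bigsqcup_t\M_t$, with $t$ running over the nonnegative rationals, be a monoid such that $\M_0=\{1\}$ and multiplication $\M_s\times\M_t\to\M_{s+t}$ is always a bijection. We call $w\in\M_t$ a \textit{word} of length $\ell(w)=t$. For rational $0\le p\le q\le\ell(w)$, let $w[p,q]$ be the factor of $w$ between positions $p$ and $q$. Given $F:\M\to\R$ and words $u,v$ of equal length, put
\[
\rho(u,v):=\sup_{a,b\in\M}\ \sup_{p\le q}\big|F(a\,u[p,q]\,b)-F(a\,v[p,q]\,b)\big|.
\]

\begin{theorem}\label{Tgroup}
Let $\omega_0:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive, with $\omega_0(0)=0$. Suppose $|F(awb)-F(ab)|\le\omega_0(\ell(w))$ for all $a,w,b\in\M$. Then there are a metric group $\Gamma$ and a homomorphism $\pi:\M\to\Gamma$, whose image generates $\Gamma$, such that
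\[
|\pi(w)|\le\omega_0(\ell(w)),\qquad d(\pi(u),\pi(v))\ge|F(u)-F(v)|
\]
for all words, and $d(\pi(u),\pi(v))\le\rho(u,v)$ whenever $\ell(u)=\ell(v)$.
\end{theorem}

As in Graev's construction \cite{Gr}, we take the largest invariant metric satisfying the upper bounds. The difficulty is that identities in a group involve inverses of words, on which $F$ is not defined. We remove the inverses by cutting up a planar diagram. Comparisons of group and semigroup diagrams go back to Remmers \cite{Re}; here we must also keep track of costs.

\begin{definition}
A \textit{picture} lies in a topological rectangle with a top, a bottom, and left and right walls. It has finitely many of each of the following.
\begin{itemize}
\item Disjoint interior discs, each a \textit{source} or a \textit{sink}.
\item Disjoint oriented simple curves, called \textit{tracks}. A track is closed, or else it starts on the top or at a source and ends on the bottom or at a sink. Apart from their ends, tracks avoid the discs and the boundary. The \textit{degree} of a disc is the number of tracks meeting it.
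\item Disjoint oriented simple arcs, called \textit{bars}, which avoid the discs. A bar may start on the left wall and may end on the right wall, and is otherwise interior. Tracks cross bars transversally, finitely often, and always with the sign of a downward track crossing a rightward bar.
\end{itemize}
Each track carries a letter, which can change only at a bar. Reading from left to right, the top and bottom spell words $u$ and $v$. Along a bar $e$, the letters just before and just after the crossings spell words $u_e$ and $v_e$ of equal length.
\end{definition}

In the next lemma, lengths count letters. A \textit{move of the bar} $e$ replaces an occurrence of $u_e[p,q]$ in the current word by $v_e[p,q]$, for some $p\le q$. An \textit{edit} inserts or deletes a factor $w$, at cost $\omega_0(\ell(w))$.

\begin{lemma}\label{Lsweep}
For every picture, $u$ can be transformed into $v$ by one move of each bar, together with edits of total cost at most $\sum\omega_0(\text{degree})$, the sum being over the discs.
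\end{lemma}

\begin{proof}
We prove more, by induction on the number of bars plus the number of tracks. We require that the bars touching a given wall move in their order from top to bottom. If $e$ touches the left wall, we require that $p=0$ and that the occurrence is a prefix of the current word. If $e$ touches the right wall, we require that $q=\ell(u_e)$ and that the occurrence is a suffix.

\textit{Case 1: some bar $e$ joins the two walls.} Tracks cross $e$ only downwards, so at most once each. Cutting along $e$ gives two smaller pictures, one from $u$ to $u_e$ and one from $v_e$ to $v$. Perform the sequence for the first, replace $u_e$ by $v_e$, and perform the sequence for the second.

\textit{Case 2: some track $\gamma$ joins the top to the bottom.} Bars cross $\gamma$ only from left to right, so at most once each. Cutting along $\gamma$ gives two smaller pictures, each with $\gamma$ as a wall. Write the current word as $z'xz''$, where $x$ is a letter of $\gamma$, and run the two sequences on $z'$ and $z''$. The bars crossing $\gamma$ move in the same order in both sequences. So we can interleave the sequences in such a way that the two halves of each such bar $e$ move simultaneously. At that moment we also change $x$ as prescribed by the crossing of $e$ and $\gamma$. A suffix of $z'$, the letter $x$ and a prefix of $z''$ change together, and this is one move of $e$. The requirements at the outer walls are inherited.

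In both cases each disc lies in exactly one of the smaller pictures, so the costs add correctly.

\textit{Case 3: neither occurs.} Every track from the top ends at a sink, and every track to the bottom starts at a source. By monotonicity and subadditivity, $\omega_0(\ell(u))+\omega_0(\ell(v))$ is at most the allowed cost. Delete $u$, let every bar make an empty move, and insert $v$. No bar touches both walls, so the requirements can all be met.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tgroup}]
Let $\Gamma_0$ be the group generated by the elements of $\M$, with the multiplication table of $\M$ as relations. Give $w^{\pm1}$ the cost $\omega_0(\ell(w))$, and give $uv^{-1}$ the cost $\rho(u,v)$ when $\ell(u)=\ell(v)$. Let $\|g\|$ be the infimum of the total cost over all expressions $g=\prod_ic_ig_ic_i^{-1}$, with $c_i\in\Gamma_0$ and each $g_i$ of one of these two kinds. This function is symmetric, subadditive and conjugation-invariant. So $\Gamma:=\Gamma_0/\{g:\|g\|=0\}$ is a metric group, and both upper bounds hold.

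For the lower bound, suppose $uv^{-1}=\prod_ic_ig_ic_i^{-1}$ in $\Gamma_0$. A derivation of this identity involves finitely many words, whose lengths are all multiples of some $1/n$. Such words form the free monoid on the alphabet $\M_{1/n}$. Hence the identity holds in the free group on this alphabet.

We now use van Kampen's lemma in its dual form (see \cite{BP}). Words are read clockwise around discs and around the rectangle, an entering arc giving a letter and a leaving arc an inverse letter. Place discs spelling the $g_i$ side by side, lead their arcs to the boundary, and surround the $i$th by nested arcs spelling $c_i$. The boundary then spells $\prod_ic_ig_ic_i^{-1}$. A free insertion or cancellation in the boundary word is realized by adding a short arc or by joining two adjacent ends. So we may arrange that the boundary spells $uv^{-1}$, with $u$ on the top and $v$ on the bottom.

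A disc with $g_i=w^{\pm1}$ is a sink or a source. Replace each disc with $g_i=u_iv_i^{-1}$ by a bar, joining the $j$th entering arc to the $j$th leaving arc across it. The result is a picture. Apply Lemma~\ref{Lsweep}, with lengths rescaled by $1/n$. A move of the $i$th bar changes $F$ by at most $\rho(u_i,v_i)$, and an edit changes $F$ by at most its cost. So $|F(u)-F(v)|$ is at most the total cost of the $g_i$.
\end{proof}

\section{Brownian motions with a prescribed modulus of continuity}\label{Smod}

We now prove Theorem~\ref{TB}. Put $r_k:=2^{-k}$ and
\[
A_kf(t):=r_k^{-1}\int_{t-r_k}^tf(s)\,ds.
\]
The operator $A_k$ is a contraction of $L^1$ and of $L^2$. For $n\ge k+2$, the operator $A_k\cdots A_{n-1}$ is convolution with $r_k^{-1}K(\cdot/r_k)$, where $K$ depends on $n-k$ and
\begin{equation}\label{Ekernel}
K\text{ is a probability density on }[0,2],\qquad K\le1,\qquad|K'|\le2.
\end{equation}
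Indeed, $K$ is the convolution of $\mathbf 1_{[0,1]}$ with a density bounded by $2$. Fix an odd function $\chi\in C^2(\R)$ with $\chi(x)=x$ on $[-1,1]$, $0\le\chi'\le1$, $|\chi|\le2$, and $\chi''$ bounded.

\subsection{Towers}

Suppose we are given an integer $k_1\ge2$ and, for each $k\ge k_1$, an odd $L_k$-Lipschitz function $\phi_k:\R\to[-a_k,a_k]$, with $L_k\ge1$. Put $\Lambda_k:=\prod_{k_1\le j<k}L_j$, and assume that
\begin{equation}\label{Eomega}
\omega_0(\delta):=\sum_{k\ge k_1}\Lambda_ka_k\min(\delta,r_k)<\infty\qquad(\delta\ge0).
\end{equation}
Then $\omega_0$ is continuous, concave and nondecreasing, $\omega_0(0)=0$, and $\Lambda_ka_kr_k\to0$.

\begin{definition}
A \textit{tower} on an interval $[s,t]$, possibly unbounded, is a sequence $\xi=(\xi_k)_{k\ge k_1}$ of continuous functions $\xi_k:[s+2r_k,t]\to\R$ such that
\begin{equation}\label{Erec}
\xi_k=\phi_k(\eta_k),\qquad\text{where }\eta_k:=A_k\xi_{k+1}.
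\end{equation}
Finitely many of these domains may be empty. The \textit{restriction} $\xi|_{[s',t']}$ to a subinterval consists of the functions $\xi_k|_{[s'+2r_k,t']}$.
\end{definition}

Each level is bounded and Lipschitz, with constants depending only on $k$. So the towers on a given interval form a compact metrizable space, under locally uniform convergence of each level. For two towers on the same interval and $k\le n$,
\begin{equation}\label{EL1}
\Lambda_k\|\xi_k-\xi'_k\|_1\le\Lambda_n\|\xi_n-\xi'_n\|_1.
\end{equation}

\begin{lemma}\label{Lglue}
A tower on $[r,s]$ and a tower on $[s,t]$ are the restrictions of a unique tower on $[r,t]$.
\end{lemma}

\begin{proof}
Two such towers can differ at level $n$ only on $[s,s+2r_n]$. The right side of \eqref{EL1} is then at most $4\Lambda_na_nr_n$, which tends to $0$. This gives uniqueness. For existence, fill the gap at level $n$ with zero and define the levels $k<n$ by \eqref{Erec}. These extend the given functions. Take a subsequential limit as $n\to\infty$.
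\end{proof}

For a bounded centered stationary process $\zeta$ with finite range of dependence, define $\varsigma(\zeta)\ge0$ by
\[
\varsigma(\zeta)^2:=\int_\R\E[\zeta(0)\zeta(t)]\,dt=\lim_{T\to\infty}\frac1T\,\E\Big(\int_0^T\zeta\Big)^2.
\]
For a random tower $\xi$ on $\R$, let $\mathcal T_I$ be the completed $\sigma$-field generated by $\xi|_I$.

\begin{prop}\label{Ptower}
Let $\xi$ be a stationary random tower on $\R$ with the same law as $-\xi$. Suppose its restrictions to non-overlapping intervals are independent, and $\varsigma(\xi_{k_1})>0$. Then some complete separable metric group carries a non-deterministic Brownian motion $X$ such that $|X_{s,t}|\le\omega_0(t-s)$ always, and $\F_{s,t}\subset\mathcal T_{[s,t]}$.
\end{prop}

\begin{proof}
Let $\M_t$ be the set of towers on $[0,t]$. By Lemma~\ref{Lglue}, translation and gluing define a monoid $\M$ as in Section~\ref{Sgroup}. For $w\in\M$, let $\hat w$ be the tower on $\R$ obtained by gluing zero towers to both ends. Define $F(w):=\chi(\int_\R\hat w_{k_1})$. This is an odd function of $w$.

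We first bound the effect of a deletion. Let $\xi^+=\widehat{awb}$, $\xi^-=\widehat{ab}$, $s=\ell(a)$ and $\delta=\ell(w)$. Define $Sf(t):=f(t)$ for $t\le s$ and $Sf(t):=f(t+\delta)$ for $t>s$. By uniqueness of gluing, $S\xi^+_k=\xi^-_k$ outside $[s,s+2r_k]$. So $d_k:=\|S\xi^+_k-\xi^-_k\|_1$ satisfies $\Lambda_kd_k\to0$. The functions $SA_kf$ and $A_kSf$ agree outside $[s,s+r_k]$. On that interval they are averages of $f$ over two sets of measure $r_k$, whose symmetric difference has measure at most $2\min(\delta,r_k)$. Since $S$ commutes with $\phi_k$,
\[
\Lambda_kd_k\le\Lambda_{k+1}d_{k+1}+4\Lambda_{k+1}a_{k+1}\min(\delta,r_{k+1}).
\]
Summing gives $d_{k_1}\le4\omega_0(\delta)$. Hence, for a constant $C_1$,
\[
|F(awb)-F(ab)|\le4\omega_0(\delta)+\min(4,a_{k_1}\delta)\le C_1\omega_0(\delta).
\]

Next let $u,v\in\M_t$. At level $k$, the padded towers of $a\,u[p,q]\,b$ and $a\,v[p,q]\,b$ differ by a translated piece of $u_k-v_k$, apart from two intervals of length $2r_k$. By \eqref{EL1},
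\[
\rho(u,v)\le\Lambda_k\|u_k-v_k\|_1+8\Lambda_ka_kr_k\quad\text{for every }k.
\]
So $\rho(u,v)\to0$ as $v\to u$ in $\M_t$.

Apply Theorem~\ref{Tgroup} to $F/C_1$. The map $\pi$ is continuous on each compact set $\M_t$, so $\Gamma$ is separable. Let $\G$ be its completion. For rational $s\le t$ put $X_{s,t}:=\pi(\xi|_{[s,t]})$. Then $|X_{s,t}|\le\omega_0(t-s)$, so $X$ extends by uniform continuity to a Brownian motion in $\G$ with the same bound. Approximating intervals from inside gives $\F_{s,t}\subset\mathcal T_{[s,t]}$.

Suppose $X$ were deterministic. For each integer $T\ge1$, the variable $F(\xi|_{[0,T]})$ would be almost surely constant, and hence zero by symmetry. Then $|\int_0^T\xi_{k_1}|\le6a_{k_1}r_{k_1}$, which contradicts $\varsigma(\xi_{k_1})>0$.
\end{proof}

\subsection{Truncation at every scale}

Let $\omega$ be as in Theorem~\ref{TB}, and put $\gamma_k:=\omega(r_k)/\sqrt{r_k}$. Splitting $[0,1]$ dyadically gives
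\begin{equation}\label{Eseries}
\sum_{k\ge0}e^{-2c\gamma_k^2}\le\frac{\mathcal I(c)}{\log2}\le\sum_{k\ge1}e^{-c\gamma_k^2/2}.
\end{equation}
Assume for now that $\mathcal I(c)<\infty$ for some $c$, so that $\gamma_k\to\infty$. We regularize this sequence by setting $H_k:=\inf_{j\ge0}(\gamma_j+|k-j|)$. Then $H_{k+1}\le H_k+1$ and $H_k\to\infty$. Since $e^{-cH_k^2}\le\sum_je^{-c\gamma_j^2}e^{-c(k-j)^2}$, the series
\[
\varepsilon_k(x):=\sum_{l>k}\exp\big(-H_l^2/(12x)^2\big)
\]
converges for all small $x>0$. It converges for all $x>0$ if $\mathcal I(c)<\infty$ for all $c$. Moreover, for a constant $C_\omega$,
\begin{equation}\label{Edom}
\sum_{k\ge0}H_kr_k^{-1/2}\min(\delta,r_k)\le C_\omega\,\omega(\delta)\qquad(\delta>0).
\end{equation}
To see this, let $j\ge0$ be minimal with $r_j\le\delta$. The $k$th term is at most $2\sqrt{r_j}(\gamma_j+|k-j|)2^{-|k-j|/2}$, and $\inf_j\gamma_j>0$.

Our random towers will be limits of finite towers driven by a two-sided real Brownian motion $B$. We call the increments of $B$ in an interval $I$ the \textit{noise in} $I$, and write $\mathcal B_I$ for their $\sigma$-field. An \textit{input of amplitude $\beta$ at level $n$} is a process $\xi_n$ with $|\xi_n|\le\beta r_n^{-1/2}$, such that $\xi_n(t)$ is a fixed odd Borel function of the noise in $[t-2r_n,t]$, translated to the origin. An example is the \textit{sign input}
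\begin{equation}\label{Esign}
\xi_n(t)=\beta r_n^{-1/2}\operatorname{sgn}(B_t-B_{t-r_n}),\qquad\text{for which }\ \varsigma(\xi_n)^2\ge2\beta^2/\pi.
\end{equation}
The inequality holds because its correlation function is $\frac2\pi\arcsin((1-|t|/r_n)_+)$. Given an input, define the levels $l<n$ by \eqref{Erec}. Then $\eta_l(t)$ and $\xi_l(t)$ are odd functions of the noise in $[t-2r_l,t]$, and in particular are centered.

For $P\ge1$, the \textit{$P$-truncation} at level $l$ is
\[
\phi_l(x):=b_l\,\chi(x/b_l),\qquad b_l:=H_lr_l^{-1/2}/P.
\]
For it we take $L_l=1$ and $a_l=2b_l$.

\begin{lemma}\label{Ltrunc}
Let $k<n$, and let $\xi_n$ be an input of amplitude $\beta$. Suppose that for $k<l<n$ the map $\phi_l$ is the $P$-truncation and $H_l\ge\max(1,P\beta)$. Then, with an absolute constant $C$:
\begin{enumerate}
\item with probability at least $1-C\varepsilon_k(P\beta)$, we have $|\eta_l|\le b_l$ on $[0,3r_l]$ for all $k<l<n$;
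\item for every compactly supported $f\in L^2(\R)$,
\[
\Big\|\int f\cdot(\xi_{k+1}-A_{k+1}\cdots A_{n-1}\xi_n)\Big\|_{L^2(\PP)}\le C\beta\,\varepsilon_k(P\beta)\,\|f\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\eta_l(t)$ depends on the noise in $2r_l/r_n$ cells of length $r_n$. Changing the noise in one cell changes $\xi_n$ only on an interval of length $3r_n$, so by at most $6\beta\sqrt{r_n}$ in $L^1$. The intermediate maps are $L^1$-contractions, so $\eta_l(t)$ changes by at most $6\beta\sqrt{r_n}/r_l$. The bounded differences inequality \cite{Mc} gives
\begin{equation}\label{Emc}
\PP(|\eta_l(t)|>x)\le2\exp\big(-x^2r_l/(36\beta^2)\big).
\end{equation}
Our assumptions give $|\xi_{l+1}|\le6b_l$, so $\eta_l$ is $12b_l/r_l$-Lipschitz. If $|\eta_l|>b_l$ somewhere on $[0,3r_l]$, then $|\eta_l|>b_l/2$ at one of $37$ equally spaced points. This proves (1).

For (2), put $e_l:=\xi_l-\eta_l$, so that $|e_l|\le|\eta_l|\mathbf 1_{|\eta_l|>b_l}$. By \eqref{Emc} and H\"older's inequality,
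\[
\|e_l(0)\|_{L^2(\PP)}\le C\beta r_l^{-1/2}\exp\big(-H_l^2/(12P\beta)^2\big).
\]
The process $e_l$ is centered and stationary, with range of dependence $2r_l$. Hence $\E(\int ge_l)^2\le4r_l\,\E[e_l(0)^2]\,\|g\|_2^2$ for every compactly supported $g\in L^2$. Now use the identity
\[
\xi_{k+1}-A_{k+1}\cdots A_{n-1}\xi_n=\sum_{k<l<n}A_{k+1}\cdots A_{l-1}e_l,
\]
and move the averaging operators onto $f$.
\end{proof}

\subsection{Removing the linear response}

In this subsection assume $\mathcal I(c)<\infty$ for all $c>0$. We insert a strongly nonlinear map at a sparse sequence of levels. Put $\beta_i:=2^{i+8}$ and $P_i:=\beta_1\cdots\beta_i$. Consider levels $k_1<k_2<\cdots$ such that
\begin{equation}\label{Elevels}
k_{i+1}\ge2k_i,\qquad H_l\ge P_{i+1}\ \text{ for all }l\ge k_i.
\end{equation}
For $k_i<l<k_{i+1}$ let $\phi_l$ be the $P_i$-truncation. For $k=k_i$ put
\[
\phi_k(x):=\beta_ir_k^{-1/2}\sin(r_k^{1/2}x),\qquad L_k=\beta_i,\qquad a_k=\beta_ir_k^{-1/2}.
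\]
An input of amplitude $\beta_{i+1}$ at level $k_{i+1}$ then produces an input of amplitude $\beta_i$ at level $k_i$. The sine retains a large variance, while the mean of its derivative is very small. The next lemma makes this precise.

\begin{lemma}\label{Lsine}
Given $k_1,\dots,k_{i-1}$, every sufficiently large $k_i$ has the following property. Let $k_{i+1}\ge2k_i$ be arbitrary, and let $\xi_{k_{i+1}}$ be any input of amplitude $\beta_{i+1}$ with $\varsigma(\xi_{k_{i+1}})^2\ge2^{i+3}$. Then:
\begin{enumerate}
\item $\varsigma(\xi_{k_i})^2\ge2^{i+2}$.
\item If $i\ge2$, let $\Phi=\exp(\sqrt{-1}\int g\,\xi_m)$, where $k_1\le m\le k_{i-1}$, $g\in C_c(\R)$ is real, and $\|g\|_\infty\le i$. For every interval $I$ of length $h:=r_{k_{i+1}}$,
\[
\|\E[\Phi\mid\mathcal B_I]-\E\Phi\|_{L^2(\PP)}\le\vartheta_i\sqrt h,\qquad\vartheta_i:=7iP_{i+1}\exp(-2^{i+1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
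Write $k=k_i$, $n=k_{i+1}$ and $\varsigma=\varsigma(\xi_n)$. Then $4\le\varsigma\le2\beta_{i+1}=4\beta_i$. Constants in $O(\cdot)$ depend only on $i$. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $n\ge2k$, in the input, and in $m$ and $g$. Let $K$ be as in \eqref{Ekernel}, and put $Y(t):=\sqrt{r_k}\,\eta_k(r_kt)$.

\textit{Step 1: Gaussian approximation.} By Lemma~\ref{Ltrunc}(2),
\[
Y(t)=r_k^{-1/2}\int K(t-s/r_k)\,\xi_n(s)\,ds+o(1)\quad\text{in }L^2(\PP).
\]
Let $f$ be bounded by $2$, $4$-Lipschitz and supported in $[-4,4]$. Put $\zeta:=r_k^{-1/2}\int f(s/r_k)\xi_n(s)\,ds$ and $R:=r_k/r_n$. Then $\E\zeta^2=\varsigma^2\|f\|_2^2+O(1/R)$. Splitting into cells of length $r_n$ writes $\zeta$ as a sum of $8R$ centered $2$-dependent variables of size $O(R^{-1/2})$. Discard two consecutive terms out of every $\lfloor R^{1/4}\rfloor$. This changes $\zeta$ by $o(1)$ in $L^2$, and leaves independent blocks of size $O(R^{-1/4})$. Hence
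\begin{equation}\label{Eclt}
\E\cos\zeta=\exp(-\varsigma^2\|f\|_2^2/2)+o(1).
\end{equation}
With $K_t:=K(\cdot+t)$, it follows that
\begin{align*}
\varsigma(\xi_k)^2&=\beta_i^2\int_{-2}^2\E[\sin Y(0)\sin Y(t)]\,dt\\
&=\frac{\beta_i^2}2\int_{-2}^2\Big(e^{-\varsigma^2\|K-K_t\|_2^2/2}-e^{-\varsigma^2\|K+K_t\|_2^2/2}\Big)dt+o(1).
\end{align*}
The last integrand is nonnegative, since $K\ge0$. By \eqref{Ekernel}, $\|K\|_2^2\ge1/2$ and $\|K-K_t\|_2^2\le8t^2$. So for $|t|\le1/(2\varsigma)$ the integrand is at least $e^{-1}-e^{-8}>1/3$. Thus $\varsigma(\xi_k)^2\ge\beta_i/24-o(1)$, which proves (1). From \eqref{Eclt} we also get
\begin{equation}\label{Ecos}
|\E\cos Y(t)|\le\exp(-2^{i+1})+o(1).
\end{equation}

\textit{Step 2: from level $n$ to level $k$.} For (2) we may assume $I=[0,h]$, after translating $g$. Replace the noise in $I$ by an independent copy, and mark the resulting quantities with a prime. For $l\le n$, the difference $\Delta_l:=\xi_l-\xi_l'$ is supported in $[0,3r_l]$, as is $\eta_l-\eta'_l$ for $l<n$. Moreover $\|\Delta_n\|_1\le6\beta_{i+1}\sqrt h$. As in \eqref{EL1}, we have surely
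\begin{equation}\label{Esure}
\|\Delta_l\|_1=O(\sqrt h),\qquad|\Phi-\Phi'|=O(\sqrt h).
\end{equation}
Put $Z:=\int\Delta_n$. Apply Lemma~\ref{Ltrunc}(1) to both copies. Outside an event of probability $o(1)$, we get
\[
\eta_k-\eta_k'=A_k\cdots A_{n-1}\Delta_n=Zr_k^{-1}K(\cdot/r_k)+O(h^{3/2}r_k^{-2})\quad\text{on }[0,3r_k].
\]
This difference is $O(\sqrt h/r_k)$, and $|\phi_k''|=O(\sqrt{r_k})$. Outside the same event, Taylor's formula gives
\begin{equation}\label{Estep2}
\int\Delta_k=ZV+o(\sqrt h),\qquad V:=\beta_i\int_0^2K(t)\cos Y(t)\,dt.
\end{equation}
The variable $V$ depends only on the noise in $J:=[-2r_k,2r_k]$. The variable $Z$ depends only on the noise in $[-2h,3h]$ and on the copy used in $I$. Let $\tilde V$ be obtained from $V$ by replacing the noise in $[-2h,3h]$ by a fresh independent copy. This changes $Y$ uniformly by $O(\sqrt{h/r_k})$, so $\tilde V=V+o(1)$.

\textit{Step 3: from level $k$ to $\Phi$.} Fix a level $j>k_{i-1}$, and let $k\ge j+2$. Let $Q$ be the convolution kernel of $A_j\cdots A_{k-1}$. Apply Lemma~\ref{Ltrunc}(1) to the input $\xi_k$ and to its copy. Outside an event of probability at most $2C\varepsilon_j(P_i)$,
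\[
\eta_j-\eta_j'=Q*\Delta_k=\Big(\int\Delta_k\Big)Q+O_j(r_k\sqrt h)\quad\text{uniformly},
\]
where constants in $O_j$ may also depend on $j$ and on $k_1,\dots,k_{i-1}$. Let $\eta_j^*$ be obtained from $\eta_j$ by replacing the noise in $J$ by another fresh copy. This changes $\xi_k$ by $O(\sqrt{r_k})$ in $L^1$, so $\|\eta_j^*-\eta_j\|_\infty=O_j(\sqrt{r_k})$.

Write $\Phi=\Psi(\eta_j)$. The map $\Psi$ is composed of $\phi_j,\dots,\phi_m$, averaging operators, integration against $g$, and the exponential. On perturbations supported in $[-4,4]$, with the uniform norm, its first two derivatives are $O_j(1)$. All the perturbations above are supported there. Outside the exceptional event we obtain
\begin{equation}\label{Estep3}
\Phi-\Phi'=G\int\Delta_k+O_j(\sqrt{r_kh}),\qquad G:=D\Psi(\eta_j^*)[Q].
\end{equation}
By the chain rule in $L^1$, we have $|G|\le\|g\|_\infty L_m\cdots L_j\|Q\|_1\le iP_{i-1}$.

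\textit{Step 4: conclusion.} Combining \eqref{Esure}, \eqref{Estep2} and \eqref{Estep3}, for fixed $j$ we get
\[
\|\Phi-\Phi'-G\tilde VZ\|_{L^2(\PP)}\le\big(O(\varepsilon_j(P_i)^{1/2})+o(1)\big)\sqrt h.
\]
The three objects $G$, $\tilde V$ and $(Z,\mathcal B_I)$ are built from disjoint pieces of noise, so they are independent. By \eqref{Ecos},
\[
|\E[G\tilde VZ\mid\mathcal B_I]|\le iP_{i-1}\cdot\beta_i\big(\exp(-2^{i+1})+o(1)\big)\cdot6\beta_{i+1}\sqrt h.
\]
Finally, $\E[\Phi'\mid\mathcal B_I]=\E\Phi$. Choosing first $j$ and then $k$ large proves (2).
\end{proof}

We can now prove our remaining main result.

\begin{proof}[Proof of Theorem~\ref{TB}]
In both parts, (b) clearly implies (a).

\textit{(a) implies (c), in both parts.} Suppose $\mathcal I(c)=\infty$. A standard normal variable exceeds $x\ge0$ in modulus with probability at least a constant times $e^{-x^2}$. So by \eqref{Eseries}, the independent events
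\[
\{|B_{r_k}-B_{r_{k+1}}|>\tfrac12\sqrt c\,\omega(r_k)\}
\]
have probabilities with infinite sum. Hence $\limsup_{t\downarrow0}|B_t|/\omega(t)\ge\sqrt c/4$ almost surely. If $|X_t|=O(\omega(t))$, the zero--one law provides a constant $L>0$, independent of $c$, with $\limsup|X_t|/\omega(t)\le L$. Proposition~\ref{Pvar}, applied to $L\omega$, gives $\sigma\le12L/\sqrt c$. By Theorem~\ref{TA}, $X$ is linearizable. If $\mathcal I(c)=\infty$ for all $c$, then $\sigma=0$ and $X$ is deterministic.

\textit{(c) implies (b), in part (1).} Choose $\beta\in(0,1]$ with $\varepsilon_0(\beta)<\infty$. Then choose $k_1\ge2$ such that $H_l\ge1$ for $l\ge k_1$ and $C\varepsilon_{k_1-1}(\beta)\le1/4$. Use the $1$-truncation at every level. Then
\begin{equation}\label{Esize}
\Lambda_ka_k\le2H_kr_k^{-1/2}\quad\text{for all }k\ge k_1.
\end{equation}
By \eqref{Edom}, condition \eqref{Eomega} holds and $\omega_0\le2C_\omega\omega$. Start from the sign input of amplitude $\beta$ at a level $n>k_1$. Averaging does not change $\varsigma$. So \eqref{Esign} and Lemma~\ref{Ltrunc}(2), with $f=T^{-1/2}\mathbf 1_{[0,T]}$ and $T\to\infty$, give $\varsigma(\xi_{k_1})\ge\beta/2$.

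Each fixed level ranges over a compact subset of $C(\R)$. Hence, along a subsequence $n\to\infty$, all the levels converge jointly in law to a random tower on $\R$. Stationarity, symmetry and independence of restrictions pass to the limit. So does the bound on $\varsigma(\xi_{k_1})$, since covariances vanish beyond distance $2r_{k_1}$. Apply Proposition~\ref{Ptower}, and divide the metric by $2C_\omega$.

\textit{(c) implies (b), in part (2).} Choose $k_1,k_2,\dots$ successively so that \eqref{Elevels} and Lemma~\ref{Lsine} hold, and use the maps of this subsection. We have $\Lambda_l=P_i$ for $k_i<l\le k_{i+1}$, so \eqref{Esize} holds again. Start from the sign input of amplitude $\beta_N$ at level $k_N$. By \eqref{Esign} and downward induction, the hypothesis and conclusions of Lemma~\ref{Lsine} hold for all $i<N$. In particular $\varsigma(\xi_{k_1})^2\ge8$. Let $N\to\infty$ along a subsequence as before. We obtain a random tower $\xi$ and a non-deterministic Brownian motion $X$ with $|X_{s,t}|\le\omega(t-s)$ and $\F_{s,t}\subset\mathcal T_{[s,t]}$.

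It remains to show that $X$ is black. Fix $\Phi=\exp(\sqrt{-1}\int g\,\xi_m)$ with $g\in C_c(\R)$ real. Let $i$ be large and $|I|=h=r_{k_{i+1}}$. Let $\psi$ be a bounded continuous function of finitely many levels of $\xi|_I$. In the approximating towers $\psi$ is $\mathcal B_I$-measurable, so
\[
|\E[(\Phi-\E\Phi)\psi]|\le\vartheta_i\sqrt h\,\|\psi\|_{L^2(\PP)}.
\]
This inequality passes to the limit, and then by density to all $\psi\in L^2(\mathcal T_I)$.

Suppose a standard real Brownian motion $W$ were adapted to $X$. Split $[0,1]$ into $1/h$ intervals of length $h$, and take for $\psi$ the increments of $W$. Summing gives $|\E[\Phi\,(W_1-W_0)]|\le\vartheta_i$. Since $\log P_i=O(i^2)$, we have $\vartheta_i\to0$. So $W_1-W_0$ is orthogonal to every such $\Phi$. These variables span a dense subspace of $L^2(\sigma(\xi))$, because the $\sigma$-fields $\sigma(\xi_m)$ increase to $\sigma(\xi)$. Hence $W_1-W_0=0$, a contradiction.
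\end{proof}

\end{document}
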